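\documentclass[a4paper]{article}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{a4wide,amsmath,amsthm,amsfonts}
\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Property}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\GO}{{\cal O}}
\newcommand{\SO}{\widetilde{\cal O}}
\newcommand{\U}{{\cal U}}
\newcommand{\I}{{\cal I}}
\newcommand{\J}{{\cal J}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ini}{in}

\title{Computing a minimally coupled Kalman form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
A linear control system has many Kalman forms, and the rank of the
off-diagonal block varies among them. For $n$ states and $\GO(n)$ inputs over
any field, we compute a form of minimal rank deterministically in
$\GO(n^\omega(\log\log n)^2)$ field operations, where $\omega>2$ is a feasible
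exponent of matrix multiplication. We then turn to the four-block decomposition
of a system with outputs. Minimizing the rank of its off-diagonal part is
NP-hard over every field, already for $0/1$ matrices and a nilpotent state
matrix. With $\GO(n)$ inputs and outputs, a rank at most twice the minimum is
reached within the cost above.
\end{abstract}

\section{Introduction}
This report starts from the algorithm of Pernet, Rondepierre and Villard
\cite{PRV} for the Kalman form
\begin{equation}\label{eq:kalman}
T^{-1}AT=\begin{bmatrix}H&X\\0&Y\end{bmatrix},\qquad
T^{-1}B=\begin{bmatrix}B_1\\0\end{bmatrix}
\end{equation}
of an $n\times n$ matrix $A$ and an $n\times m$ matrix $B$. They take a
compressed Krylov matrix for the first $r$ columns of $T$, observe that any
completion will do, and use unit vectors. The completion does matter for the
block $X$, through which the uncontrollable part drives the controllable one.
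For instance, if $H$ and $Y$ have no common eigenvalue, unit vectors may give a
block of full rank, whereas another completion gives $X=0$. We ask what it costs
to find a completion for which the rank of $X$ is least, and whether the same
can be done for Kalman's decomposition of a system with outputs \cite{Kalman}.

The two questions have opposite answers. For $m=\GO(n)$, an optimal completion
is found deterministically, over any field and without factoring polynomials, in
$\GO(n^\omega(\log\log n)^2)$ operations. This is below the
$\GO(n^\omega\log n)$ spent in \cite{PRV} on an arbitrary form, and within a
factor $\log\log n$ of the improved bound of Neiger, Pernet and Villard
\cite{NPV}. With outputs the problem is NP-hard, even when only three of the
four diagonal blocks are present.

Changing the completion replaces $X$ by a residual $HZ-ZY+X$. Roth \cite{Roth}
characterized the case where it can vanish. Lin and Wimmer \cite{LW}
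conjectured that its least rank is the rank distance from $A$ to the similarity
class of $\mathrm{diag}(H,Y)$. Ferrante and Wimmer \cite{FW} treated
nonderogatory and semisimple eigenvalues, and Shi, Zhang and Zhang \cite{SZZ}
recently disproved the conjecture. Rank minimization over a general affine space
of matrices is NP-hard \cite{BFS}. We have not found in the literature an
efficient algorithm for arbitrary residuals, or a hardness result for three
blocks.

Section \ref{sec:coupling} translates the problem into the choice of an
invariant subspace, and section \ref{sec:dec} makes this choice. Section
\ref{sec:main} states the result for the Kalman form, and section \ref{sec:out}
proves the hardness result for systems with outputs. Section \ref{sec:algo}
describes the algorithm and establishes its cost.

The base field is $K$, and $\omega>2$ is a feasible exponent for matrix
multiplication over $K$. Costs count arithmetic operations and zero tests in
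$K$. We write $\SO(t)$ for $\GO(t\log^c(2t))$ with $c$ constant.

\section{The coupling of a Kalman form}\label{sec:coupling}

Let $R=K[x]$ act on $E=K^n$ by $xv=Av$, so that submodules are invariant
subspaces. The columns of $B$ generate the controllable subspace $V$, of
dimension $r$. A Kalman form (\ref{eq:kalman}) is given by any nonsingular $T$
whose first $r$ columns span $V$. The \emph{compressed Krylov matrix} of $B$
\cite{PRV} is obtained by scanning
$b_1,\dots,A^{n-1}b_1,\dots,b_m,\dots,A^{n-1}b_m$ and keeping each vector that
is independent of the earlier ones. We rely on the following bounds.

\begin{theo}[{\cite[Theorem 4.1 and Corollary 5.2]{NPV}}]\label{th:npv}
Over any field, the compressed Krylov matrix of $\GO(n)$ vectors is computed
deterministically in $\GO(n^\omega\log\log n)$ operations, and the Frobenius
form of $A$, with a transformation matrix, in $\GO(n^\omega(\log\log n)^2)$
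operations.
\end{theo}

\begin{defi}
The \emph{coupling rank} of the form (\ref{eq:kalman}) is $\rank X$. Its
\emph{coupling order} is the dimension of the span of the rows of
$X,XY,XY^2,\dots$ A submodule $U$ of $E$ is \emph{decoupled} if $U\cap V=0$.
\end{defi}

The rank counts the channels through which the controllable part is driven. The
order is the number of uncontrollable states that are seen through these
channels. Let $\gamma(Q)$ be the least number of generators of a finite
dimensional module $Q$. It is the maximum of $\dim_p Q/pQ$ over the monic
irreducible polynomials $p$, where $\dim_p$ is the dimension over $R/(p)$.

\begin{prop}\label{pr:translate}
\begin{enumerate}
\item For every Kalman form there is a decoupled $U$ such that $Q=E/(V+U)$ has
$\gamma(Q)\le\rank X$, and $\dim Q$ is the coupling order.
\item Let the columns of $G$ generate a decoupled $U$, and let $D$ have
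$\gamma(Q)$ columns whose classes generate $Q=E/(V+U)$. Then the compressed
Krylov matrix $T$ of $[B|G|D]$ gives a Kalman form of coupling order at most
$\dim Q$, in which $X$ has at most $\gamma(Q)$ nonzero columns.
\end{enumerate}
\end{prop}

\begin{proof}
For a given form, let ${\cal N}=\bigcap_j\ker XY^j$. Then
$U=T(0\oplus{\cal N})$ is decoupled, and $Q$ is $K^{n-r}/{\cal N}$ with $x$
acting as $Y$. The dual of $Q$ is generated by the rows of $X$. It is isomorphic
to $Q$, since a matrix is similar to its transpose. This proves the first claim.

In the second claim, $T$ consists of a basis of $V$, then a basis of $U$
(because $U\cap V=0$), then at most $\gamma(Q)$ chains $d,Ad,\dots,A^kd$. The
block $X$ vanishes on $U$ and on every vector of a chain except the last. Since
$U$ is invariant, it lies in $T(0\oplus{\cal N})$, which bounds the order.
\end{proof}

\section{Decoupled subspaces}\label{sec:dec}

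For a monic irreducible $p$ and $k\ge0$, let $\ker p$ be the kernel of $p(A)$
and set
\begin{align*}
w_k&=\dim_p p^kE/p^{k+1}E=\dim_p(\ker p\cap p^kE),\\
\sigma_k&=\dim_p(V\cap\ker p\cap p^kE),\qquad
\tau_k=\dim_p(p^kV+p^{k+1}E)/p^{k+1}E .
\end{align*}
These numbers depend on $p$, and vanish for large $k$. Let
$$
\rho_p=\max_k(\sigma_k-\tau_k),\qquad \rho=\max_p\rho_p,\qquad
\nu=\Big(\sum_p\deg p\sum_k\sigma_k\Big)-r .
$$

\begin{prop}\label{pr:lower}
If $U$ is decoupled and $Q=E/(V+U)$, then $\gamma(Q)\ge\rho$ and
$\dim Q\ge\nu$.
\end{prop}

\begin{proof}
The subspace $\ker p\cap p^kU$ of $\ker p\cap p^kE$ meets $V$ trivially. Hence
\begin{equation}\label{eq:layer}
\dim_p p^kU/p^{k+1}U=\dim_p(\ker p\cap p^kU)\le w_k-\sigma_k .
\end{equation}
Multiplication by $p^k$ maps $Q/pQ$ onto $p^kE/(p^kV+p^kU+p^{k+1}E)$, whose
dimension is at least $w_k-\tau_k-(w_k-\sigma_k)$. So $\gamma(Q)\ge\rho$.
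Summing (\ref{eq:layer}) with the weights $\deg p$ gives $\dim U\le n-r-\nu$.
\end{proof}

To attain both bounds we must keep two determinants nonzero at once. The
following device does so over any field. It is in the spirit of the simultaneous
matrix completion of Harvey, Karger and Murota \cite{HKM}.

\begin{prop}\label{pr:select}
Given two $s\times s$ matrices $P,P'$ over a field, $\GO(s^\omega)$ operations
suffice to find diagonal $0/1$ matrices $\Delta,\Delta'$ such that
$\Delta+P\Delta'$ and $P'\Delta+\Delta'$ are nonsingular.
\end{prop}

\begin{proof}
For $s=1$, take $(\Delta,\Delta')=(1,0)$ if $P'\neq0$, $(0,1)$ if
$P'=0\neq P$, and $(1,1)$ otherwise. For $s>1$, split the matrices in halves and
solve the problem for $P_{11},P'_{11}$. The Schur complements of the leading
blocks are then $\Delta_2+\widetilde P\Delta'_2$ and
$\widetilde P'\Delta_2+\Delta'_2$, with
\begin{align*}
\widetilde P&=P_{22}-P_{21}\Delta'_1(\Delta_1+P_{11}\Delta'_1)^{-1}P_{12},\\
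\widetilde P'&=P'_{22}-P'_{21}\Delta_1(P'_{11}\Delta_1+\Delta'_1)^{-1}P'_{12}.
\end{align*}
A second recursive call, on $\widetilde P,\widetilde P'$, finishes the work. The
cost obeys $C(s)=2C(s/2)+\GO(s^\omega)$.
\end{proof}

The Frobenius form of $A$ gives $E=\bigoplus_{i=1}^hRe_i$ with
$Re_i\simeq R/(f_i)$ and nonconstant $f_1\mid\dots\mid f_h$. Fix $p\mid f_h$.
Let $d_i$ be the multiplicity of $p$ in $f_i$, and $I=\{i:d_i\ge1\}$. For
$i\in I$, let $t_i$ be the class of $e_i$ in $E/(V+pE)$, and $s_i$ the class of
$(f_i/p)e_i$ in $E/V$. Both families lie in vector spaces over $R/(p)$. Let
\begin{align*}
\I&=\{i\in I: t_i\text{ is independent of the }t_l,\ l<i\}=\{i_1>i_2>\cdots\},\\
\J&=\{j\in I: s_j\text{ is independent of the }s_l,\ l>j\}=\{j_1>j_2>\cdots\}.
\end{align*}
The vectors $(f_j/p)e_j$ with $d_j>k$ are a basis of $\ker p\cap p^kE$. The
classes of the $e_i$ with $d_i\le k$ span the kernel of the surjection
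$p^k:E/pE\to p^kE/p^{k+1}E$. Therefore
\begin{equation}\label{eq:count}
\#\{j\in\J:d_j>k\}=w_k-\sigma_k,\qquad \#\{i\in\I:d_i>k\}=w_k-\tau_k .
\end{equation}
Thus $\rho_p$ is the largest excess of the second count over the first.

Put $s=\#\I-\rho_p$, and $i(a)=i_{a+\rho_p}$ for $1\le a\le s$. Taking
$k=d_{i(a)}-1$ in (\ref{eq:count}) shows that $j_a$ exists and that
$d_{j_a}\ge d_{i(a)}$. So the fraction $f_{j_a}/f_{i(a)}$ has a residue
$\kappa_a\in R/(p)$. For $a,b\le s$, let $P_{ba}$ be the coordinate of $t_{j_a}$
on $t_{i(b)}$ in the basis $(t_i)_{i\in\I}$. Let $P'_{ba}$ be the coordinate of
$\kappa_as_{i(a)}$ on $s_{j_b}$ in the basis $(s_j)_{j\in\J}$. With
$\Delta,\Delta'$ from property \ref{pr:select}, define
\begin{equation}\label{eq:gen}
g_a=\Delta_{aa}e_{i(a)}+\Delta'_{aa}e_{j_a}\quad(a\le s),\qquad
g_a=e_{j_a}\quad(s<a\le\#\J).
\end{equation}
Let $U_p$ be generated by the $p$-primary components $\bar g_a$ of these
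vectors.

\begin{prop}\label{pr:upper}
The submodule $U=\bigoplus_{p\mid f_h}U_p$ is decoupled, and $Q=E/(V+U)$ has
$\gamma(Q)=\rho$ and $\dim Q=\nu$.
\end{prop}

\begin{proof}
Since $d_{i(a)}\le d_{j_a}$, the vector $\bar g_a$ is killed by $p^{d_{j_a}}$.
This gives a map $\bigoplus_aR/(p^{d_{j_a}})\to E/V$ that sends the $a$th
generator to $\bar g_a$. The class of $(f_{j_a}/p)\bar g_a$ is
$\Delta_{aa}\kappa_as_{i(a)}+\Delta'_{aa}s_{j_a}$ for $a\le s$, and $s_{j_a}$
for $a>s$. These classes are independent, because $P'\Delta+\Delta'$ is
nonsingular. So the map is injective on the elements killed by $p$, hence
injective. It follows that $U_p\cap V=0$ and, by (\ref{eq:count}), that
$$
\dim U_p=\deg p\sum_{j\in\J}d_j=\deg p\sum_k(w_k-\sigma_k).
$$
By primary decomposition, $U$ is decoupled and $\dim Q=\nu$.

For $a\le s$, the class of $\bar g_a$ in $E/(V+pE)$ is
$\Delta_{aa}t_{i(a)}+\Delta'_{aa}t_{j_a}$. These $s$ classes are independent,
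because $\Delta+P\Delta'$ is nonsingular. Hence
$\dim_pQ/pQ\le\#\I-s=\rho_p$, and $\gamma(Q)\le\rho$. Property \ref{pr:lower}
gives equality.
\end{proof}

\section{Computation of a minimally coupled Kalman form}\label{sec:main}

\begin{theo}\label{th:main}
Let $K$ be any field and $m=\GO(n)$. A deterministic algorithm computes, in
$\GO(n^\omega(\log\log n)^2)$ operations, a Kalman form of $A$ and $B$ whose
coupling rank and coupling order are both minimal. They equal $\rho$ and $\nu$,
and $X$ has exactly $\rho$ nonzero columns.
\end{theo}

\begin{proof}
By properties \ref{pr:translate} and \ref{pr:lower}, every Kalman form has
coupling rank at least $\rho$ and coupling order at least $\nu$. The second part
of property \ref{pr:translate}, applied to the submodule of property
\ref{pr:upper}, gives a form that attains both. Section \ref{sec:algo} computes
it with three compressed Krylov matrices, three Frobenius forms and
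$\GO(n^\omega)$ further operations. Theorem \ref{th:npv} then gives the cost.
\end{proof}

\begin{cor}
Given $H$, $Y$ and $X$ of sizes at most $n$, with $H$ and $Y$ square, a matrix
$Z$ that minimizes $\rank(HZ-ZY+X)$ is computed within the same bound.
\end{cor}

\begin{proof}
Take $A=\left[\begin{smallmatrix}H&X\\0&Y\end{smallmatrix}\right]$ and
$B=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. Each complement of
$V$ is spanned by the columns of a unique
$\left[\begin{smallmatrix}Z\\I\end{smallmatrix}\right]$, and its coupling block
is $HZ-ZY+X$.
\end{proof}

\section{Systems with outputs}\label{sec:out}

An output matrix $C$ defines the unobservable subspace
$V'=\bigcap_j\ker CA^j$. A \emph{Kalman decomposition} of $(A,B,C)$
\cite{Kalman} is a splitting $E=E_1\oplus E_2\oplus E_3\oplus E_4$ with
$$
E_1=V\cap V',\qquad E_1\oplus E_2=V,\qquad E_1\oplus E_3=V'.
$$
In an adapted basis, $A$ is block upper triangular and $A_{23}=0$.

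\begin{defi}
The \emph{coupling rank} of a Kalman decomposition is the rank of the
off-diagonal part of $A$, that is, of
$$
\begin{bmatrix}A_{12}&A_{13}&A_{14}\\0&0&A_{24}\\0&0&A_{34}\end{bmatrix}.
$$
\end{defi}

For $C=0$ this is $\rank X$ again.

\begin{theo}\label{th:hard}
Fix any field $K$. Given $0/1$ matrices $A,B,C$ and an integer $t$, it is
NP-hard to decide whether $(A,B,C)$ has a Kalman decomposition over $K$ of
coupling rank at most $t$. This remains true when $A$ is nilpotent and
$V'\subset V$.
\end{theo}

When $K$ is finite the problem is in NP, and so it is NP-complete. Before the
proof, we note what survives of theorem \ref{th:main}.

\begin{cor}
With $\GO(n)$ inputs and outputs, a Kalman decomposition whose coupling rank is
at most twice the minimum is computed deterministically in
$\GO(n^\omega(\log\log n)^2)$ operations.
\end{cor}

\begin{proof}
Compute $V$, and $V'$ from $A^T$ and $C^T$. Theorem \ref{th:main}, applied to
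$V+V'$ in $E$, gives a complement $E_4$ that minimizes the rank of the last
block column. Applied to $E_1$ in $V+V'$, it gives an optimal complement
$E_{23}$. Then $E_2=E_{23}\cap V$ and $E_3=E_{23}\cap V'$ have direct sum
$E_{23}$, and they minimize $\rank[A_{12}\ A_{13}]$. Each of these two minima is
at most the coupling rank of any decomposition. Their sum bounds the coupling
rank of ours.
\end{proof}

\subsection{A packing gadget}

The idea of the reduction is that a monomial entry of a coupling block behaves
like a job that occupies an interval of time, and a rank one matrix like a
machine. It is modelled on the hardness of precolouring extension for interval
graphs \cite{BHT}. The main difficulty is to exclude solutions that mix the jobs
linearly.

Let $x$ act on two modules $M$ and $M'$ by the matrices $H$ and $Y^T$, and
identify $uv^T$ with $u\otimes v$. Then $M\otimes_RM'$ is the space of matrices
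modulo all $HZ-ZY$.

A \emph{gadget} has $N$ items with weights $\lambda_i,\mu_i$, $d$ left slots
with capacities $\lambda'_k$, and $d$ right slots with capacities $\mu'_k$. All
these numbers are integers in $[1,W-1]$. A set of $d$ items \emph{fits} if it
has a bijection $i\mapsto k$ onto the left slots with $\lambda_i\le\lambda'_k$,
and a bijection onto the right slots with $\mu_i\le\mu'_k$.

Let $J$ index the items and the slots, the items being $1,\dots,N$. For $j\in J$
define three integers and an open interval:
$$
\begin{array}{l|ccc|c}
j&a_j&b_j&c_j&I_j=(c_j,\ a_j+b_j-c_j)\\\hline
\text{item }i&3W&3W+\mu_i-\lambda_i&3W-\lambda_i&(3W-\lambda_i,\ 3W+\mu_i)\\
\text{left slot }k&2W&3W-\lambda'_k-1&2W-1&(2W-1,\ 3W-\lambda'_k)\\
\text{right slot }k&4W&3W+\mu'_k+1&3W+\mu'_k&(3W+\mu'_k,\ 4W+1)
\end{array}
$$
In all cases $c_j<\min(a_j,b_j)$. Let $M=\bigoplus_jRu_j$ with
$Ru_j\simeq R/(x^{a_j})$, let $M'=\bigoplus_jRv_j$ with
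$Rv_j\simeq R/(x^{b_j})$, and let
$$
\xi=\sum_{j\in J}x^{c_j}u_j\otimes v_j\in M\otimes_RM'.
$$

\begin{prop}\label{pr:pack}
If a set of items fits, then $\xi=\sum_{i=1}^N\tilde u_i\otimes\tilde v_i$ for
some $\tilde u_i\in M$ and $\tilde v_i\in M'$, with $\tilde u_i=u_i$ for every
item outside this set.
\end{prop}

\begin{proof}
An item outside the set contributes $u_i\otimes x^{c_i}v_i$. Let an item $i$ in
the set have weights $\lambda,\mu$, and be sent to slots $k,k'\in J$ of
capacities $\lambda'\ge\lambda$ and $\mu'\ge\mu$. The three corresponding terms
of $\xi$ add up to
$$
\big(x^{2W-1}u_k+x^{3W-\lambda-1}u_i+x^{3W+\mu'-\lambda-1}u_{k'}\big)\otimes
\big(v_k+xv_i+x^{\lambda+1}v_{k'}\big).
$$
Indeed, the cross terms on $u_k\otimes v_i$, $u_k\otimes v_{k'}$ and
$u_i\otimes v_{k'}$ have exponents at least $a_k$, $a_k$ and $a_i$. Those on
$u_i\otimes v_k$, $u_{k'}\otimes v_k$ and $u_{k'}\otimes v_i$ have exponents at
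least $b_k$, $b_k$ and $b_i$. So all six vanish.
\end{proof}

For the converse we use leading vectors. Let $s$ be real and let $y\in R^J$ be
nonzero. Give the coordinate $y_k$ the \emph{level} $\val y_k-\min(a_k,s)$,
where $\val$ is the order of vanishing at $0$. Let $\ini_s(y)\in K^J$ carry the
lowest nonzero coefficient of $y_k$ at each coordinate of least level, and $0$
elsewhere. Vectors whose $\ini_s$ are independent over $K$ are independent over
$K(x)$: in a relation with polynomial coefficients, the terms of least level
would give a relation between the $\ini_s$. We write $\varepsilon_j$ for the
unit vectors of $K^J$.

\begin{prop}\label{pr:lead}
Let $M_0$ be a submodule of $M$ such that $\xi$ vanishes in
$(M/M_0)\otimes_RM'$. Lift a set of generators of $M_0$ to $R^J$, and let $\U$
be the span of the lifts over $K(x)$. For each $j$, the space $\U$ contains a
polynomial vector $y^{(j)}$ with $\ini_s(y^{(j)})=\varepsilon_j$ for all
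$s\in I_j$.
\end{prop}

\begin{proof}
The hypothesis says that $x^{c_j}u_j\in M_0+x^{b_j}M$ for all $j$. So $\U$
contains a vector $y^{(j)}$ whose $k$th coordinate is congruent to
$x^{c_j}\delta_{jk}$ modulo $x^{\min(a_k,b_j)}$. Its $j$th coordinate has level
$\max(c_j-a_j,c_j-s)$. The others have level at least
$\min(a_k,b_j)-\min(a_k,s)\ge\min(0,b_j-s)$. For $s\in I_j$ this is strictly
larger.
\end{proof}

\subsection{Two gadgets in one system}

Take two gadgets with the same $N$ items and the same $W$, but with their own
weights. The first has $d=N-\ell$. The second has $d=\ell$, and its objects
carry a hat. Use the monomial bases $(x^ku_j)$ and $(x^kv_j)$. Let $x$ act on
$M$, $M'$, $\hat M'$, $\hat M$ by $H_1$, $H'^T$, $H''$, $H_3^T$ respectively.
Let $X_a$, $X_b$, $X_c$ be the $0/1$ matrices
$$
X_a=\sum_j(x^{c_j}u_j)v_j^T,\qquad X_b=\sum_j\hat v_j(x^{\hat c_j}\hat u_j)^T,
\qquad X_c=\sum_{i=1}^Nu_i\hat u_i^T .
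$$
They represent $\xi$, $\hat\xi$ and an element $\eta\in M\otimes_R\hat M$. Set
$$
A=\left[\begin{array}{c|cc|c}
H_1&X_a&0&X_c\\\hline 0&H'&0&0\\0&0&H''&X_b\\\hline 0&0&0&H_3
\end{array}\right]
=\begin{bmatrix}H_1&X_{12}&X_{13}\\0&H_2&X_{23}\\0&0&H_3\end{bmatrix}.
$$
This matrix is nilpotent, of size $\GO(NW)$. Referring to the partition into
three blocks, let $B$ consist of the unit columns of the first two blocks, and
$C$ of the unit rows of the last two. Then $V'$ is the first block and $V$ is
the sum of the first two.

The Kalman decompositions are therefore given by the block upper triangular
matrices $T$ with identity blocks on the diagonal and arbitrary blocks
$Z_{12},Z_{13},Z_{23}$. Comparing the two sides of $AT=T(T^{-1}AT)$, we find the
coupling matrix
$\left[\begin{smallmatrix}X^*_{12}&X^*_{13}\\0&X^*_{23}\end{smallmatrix}\right]$,
where
\begin{equation}\label{eq:three}
\begin{split}
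X^*_{12}&=X_{12}+H_1Z_{12}-Z_{12}H_2,\qquad
X^*_{23}=X_{23}+H_2Z_{23}-Z_{23}H_3,\\
X^*_{13}&=X_{13}+H_1Z_{13}-Z_{13}H_3+X_{12}Z_{23}-Z_{12}X^*_{23}.
\end{split}
\end{equation}

\begin{prop}\label{pr:equiv}
This system has a Kalman decomposition of coupling rank at most $2N$ if and only
if some set $S$ of $\ell$ items fits the second gadget while its complement fits
the first.
\end{prop}

\begin{proof}
Suppose that $S$ exists. By property \ref{pr:pack} we can choose
$Z_{12}=[Z_a\ 0]$ so that the columns of $X^*_{12}$ lie in a space of dimension
at most $N$ that contains the $u_i$, $i\in S$. Likewise we can choose
$Z_{23}=\left[\begin{smallmatrix}0\\Z_b\end{smallmatrix}\right]$ so that the
rows of $X^*_{23}$ lie in a space of dimension at most $N$ that contains the
$\hat u_i$, $i\notin S$. With $Z_{13}=0$, equation (\ref{eq:three}) gives
$X^*_{13}=X_c$. Splitting $X_c$ according to $S$ writes the coupling matrix as a
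sum of two matrices of rank at most $N$.

Conversely, suppose that the coupling rank is at most $2N$. We proceed in four
steps.

\smallskip\noindent\emph{Step 1: two spaces of dimension $N$.}
Let $M_0\subset M$ be generated by a basis of the column space of $X^*_{12}$,
and $\hat M_0\subset\hat M$ by a basis of the row space of $X^*_{23}$. Let $Z_a$
be the left part of $Z_{12}$. The left part of $X^*_{12}$ is
$X_a^*=X_a+H_1Z_a-Z_aH'$. It represents $\xi$ and has its columns in $M_0$, so
property \ref{pr:lead} applies to $M_0$ and gives a space $\U$. By symmetry it
applies to $\hat M_0$ and gives $\hat\U$.

The intervals of all the items contain $3W$. Hence
$\rank X^*_{12}\ge\dim\U\ge N$, and similarly
$\rank X^*_{23}\ge\dim\hat\U\ge N$. The coupling rank is at least the sum of
these two ranks, so all these inequalities are equalities. As the coupling rank
equals that sum, we have $X^*_{13}=X^*_{12}\Theta+\Theta'X^*_{23}$ for some
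$\Theta,\Theta'$.

\smallskip\noindent\emph{Step 2: the corner block.}
Let $Z'$ be the upper part of $Z_{23}$. The upper part of $X^*_{23}$ is
$X'=H'Z'-Z'H_3$, and
$$
X_{12}Z_{23}=X_aZ'=X_a^*Z'+Z_aX'-\big(H_1Z_aZ'-Z_aZ'H_3\big).
$$
By (\ref{eq:three}), $X_c$ is thus the sum of a matrix with columns in $M_0$, a
matrix with rows in $\hat M_0$, and a matrix $H_1Z-ZH_3$. This expresses $\eta$
as a sum of tensors, each with one factor among the chosen generators of $M_0$
or $\hat M_0$. Lift this expression to $R^J\otimes_RR^{\hat J}$. Since all $a_j$
and $\hat a_j$ are at least $2W$, we obtain a polynomial matrix $\Xi$ with
$$
\Xi\equiv\sum_{i=1}^N\varepsilon_i\hat\varepsilon_i^T \pmod{x^{2W}},\qquad
\Xi\,\hat\U^\perp\subset\U,\qquad \Xi^T\U^\perp\subset\hat\U .
$$

\smallskip\noindent\emph{Step 3: a subspace of $K^N$.}
For a space $\U$ over $K(x)$, let $\U(0)$ be the set of values at $0$ of its
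polynomial vectors. These vectors form a direct summand of $R^J$, so
$\dim\U(0)=\dim\U$ and $\U^\perp(0)=\U(0)^\perp$. Identify $K^N$ with the span
of the item coordinates, in either gadget, and set
$$
\Lambda=\U(0)\cap K^N,\qquad \hat\Lambda=\hat\U(0)\cap K^N .
$$
For $s=2W-\frac12$ all the $\min(a_k,s)$ are equal, and $s$ lies in the interval
of every left slot. So $\U(0)$ contains the $N-\ell$ unit vectors of the left
slots, and $\dim\Lambda\le\ell$. In the same way $\dim\hat\Lambda\le N-\ell$.

Let $z\neq0$ lie in the orthogonal $\hat\Lambda^\perp$ of $\hat\Lambda$ in
$K^N$. Then $z$ is the item part of a vector of $\hat\U(0)^\perp$, that is, of
$w(0)$ for some polynomial vector $w\in\hat\U^\perp$. The vector $y^z=\Xi w$
lies in $\U$. Its item part has value $z$ at $0$, and its slot coordinates are
divisible by $x^{2W}$. Hence $z\in\Lambda$, and the dimensions force
$\Lambda=\hat\Lambda^\perp$ and $\dim\Lambda=\ell$. Moreover
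$$
\ini_s(y^z)=z\quad\text{for every }s,
$$
because $\min(a_k,s)-\min(3W,s)\le W<2W$ for all $k$. Using $\Xi^T$, we obtain
such vectors in $\hat\U$ for the elements of $\hat\Lambda$.

\smallskip\noindent\emph{Step 4: counting.}
Choose a set $S$ of $\ell$ items such that the $\varepsilon_i$, $i\notin S$,
span a complement of $\Lambda$ in $K^N$. Then the $\varepsilon_i$, $i\in S$,
span a complement of $\hat\Lambda$. Let $\theta\in\{1,\dots,W\}$ and
$s=3W-\theta+\frac12$. This point lies in the intervals of the items with
$\lambda_i\ge\theta$ and of the left slots with $\lambda'_k<\theta$.

Consider the $y^z$ for $z$ in a basis of $\Lambda$, the $y^{(i)}$ for those of
these items that are outside $S$, and the $y^{(k)}$ for these slots. They lie in
$\U$ and their $\ini_s$ are independent. Therefore
$$
\ell+\#\{i\notin S:\lambda_i\ge\theta\}+\#\{k:\lambda'_k<\theta\}\le N .
$$
There are $N-\ell$ left slots, so
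$\#\{i\notin S:\lambda_i\ge\theta\}\le\#\{k:\lambda'_k\ge\theta\}$ for all
$\theta$. Sorting the weights and the capacities now gives the required
bijection onto the left slots. The points $s=3W+\theta-\frac12$ give the
bijection onto the right slots in the same way. So the complement of $S$ fits
the first gadget. The same count in $\hat\U$ shows that $S$ fits the second.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:hard}]
An instance of numerical three-dimensional matching consists of positive
integers $\alpha_k,\beta_k,\gamma_k$ ($1\le k\le\ell$) of total sum $\ell W$. It
asks whether they can be arranged into $\ell$ triples of sum $W$, each with one
number from each list. This is NP-complete even when the numbers are written in
unary \cite[problem SP16]{GJ}.

Take as items all the triples $i=(k_1,k_2,k_3)$ with
$\alpha_{k_1}+\beta_{k_2}+\gamma_{k_3}=W$, and write
$\alpha(i),\beta(i),\gamma(i)$ for these three numbers. We may assume that every
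index of every list occurs in an item, since otherwise the answer is no.

In the second gadget, both weights of $i$ are $\alpha(i)$, and both lists of
capacities are $(\alpha_k)$. In the first gadget, $\lambda_i=W-\beta(i)$ and
$\mu_i=W-\gamma(i)$. Its left capacities are the multiset of the $\lambda_i$,
with one copy of $W-\beta_k$ removed for each $k$. Its right capacities are
obtained likewise from the $\mu_i$ and the $W-\gamma_k$. The resulting system is
built in polynomial time, and we set $t=2N$.

A matching is a set $S$ as in property \ref{pr:equiv}. Conversely, let $S$ be
such a set. Summing the inequalities between weights and capacities gives
$$
\sum_{i\in S}\alpha(i)\le\sum_k\alpha_k,\qquad
\sum_{i\in S}\beta(i)\le\sum_k\beta_k,\qquad
\sum_{i\in S}\gamma(i)\le\sum_k\gamma_k .
$$
The left sides and the right sides both add up to $\ell W$. So each weight
equals the capacity of its slot. Hence the values of $\alpha$, $\beta$ and
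$\gamma$ on $S$ are the three given multisets, and they form a matching.
\end{proof}

\section{The algorithm in detail}\label{sec:algo}

It remains to compute generators of the submodule $U$ of property
\ref{pr:upper}. Its definition involves the irreducible factors of $f_h$, which
field operations do not provide. We first treat one factor as if it were known,
and then remove this assumption.

\subsection{One irreducible factor}

Compute any Kalman form, then the Frobenius forms of $A$ and $Y$. This gives the
$e_i$, and a decomposition $E/V=\bigoplus_{l=1}^hRy_l$ with
$Ry_l\simeq R/(\varphi_l)$ and $\varphi_1\mid\dots\mid\varphi_h$, where the
first $\varphi_l$ may equal $1$. A change of basis, of cost $\GO(n^\omega)$,
gives polynomials $\Gamma_{li}$ such that
$$
e_i\equiv\sum_l\Gamma_{li}\,y_l\pmod V,\qquad \deg\Gamma_{li}<\deg\varphi_l .
$$
Since $f_ie_i=0$, each $\Gamma'_{li}=f_i\Gamma_{li}/\varphi_l$ is a polynomial.
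Computing them all costs $\SO(hn)$.

Fix $p\mid f_h$. The indices $l$ with $p\mid\varphi_l$ belong to $I$, because
$\dim_pE/(V+pE)\le\#I$. For these $l$, the coordinate of $t_i$ on $y_l$ is
$\Gamma_{li}\bmod p$, and the coordinate of $s_i$ on $(\varphi_l/p)y_l$ is
$\Gamma'_{li}\bmod p$. Put $f_0=1$. The nonempty sets $\{i:d_i>k\}$ are the
final segments of $I$ that start at an index $i$ with $p\mid f_i/f_{i-1}$. So
algorithm \ref{alg:local} needs nothing but residues modulo $p$.

\begin{algorithm}[htbp]
\caption{\texttt{LocalGenerators}}\label{alg:local}
\begin{algorithmic}[1]
\REQUIRE the residues modulo $p$ of $f_i/f_{i-1}$, $\varphi_l$, $\Gamma_{li}$,
$\Gamma'_{li}$, for $l,i\in I$
\ENSURE the indices and the $0/1$ coefficients of the vectors $g_a$ in
(\ref{eq:gen})
\STATE keep the rows $l$ with $\varphi_l\equiv0$
\STATE compute the reduced echelon forms of $\Gamma$, and of $\Gamma'$ with its
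columns reversed
\STATE read off $\I$ and $\J$, and obtain $\rho_p$ from (\ref{eq:count})
\STATE compute each $\kappa_a$ as a product of some $f_i/f_{i-1}$, or as the
inverse of such a product
\STATE read $P$ and $P'$ from the echelon forms and the $\kappa_a$
\STATE apply property \ref{pr:select}, and return the description of the $g_a$
\end{algorithmic}
\end{algorithm}

With block elimination \cite{IMH}, it uses $\GO((\#I)^\omega)$ operations in
$R/(p)$.

\subsection{Avoiding the factorization}

Let $q_i$ be the largest divisor of $f_i$ that is coprime to $f_{i-1}$. The
largest divisor of $f$ coprime to $g$ is $f/\gcd(f,g^{\deg f}\bmod f)$, so each
$q_i$ costs $\SO(n)$. Every irreducible factor $p$ of $f_h$ divides exactly one
$q_i$, and then $I=\{i,\dots,h\}$ has $h_i=h-i+1$ elements. Since
$q_1\cdots q_i$ divides $f_i$,
\begin{equation}\label{eq:size}
\sum_ih_i\deg q_i\le n .
\end{equation}
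For $q_i\ne1$, reducing the input of algorithm \ref{alg:local} modulo $q_i$
costs $\SO(h_in)$. By (\ref{eq:size}), the total is $\SO(n^2)$.

We now use the dynamic evaluation of Della Dora, Dicrescenzo and Duval
\cite{D5}. Run algorithm \ref{alg:local} modulo $q=q_i$, with a gcd computation
at each zero test and each inversion. Suppose that a tested residue is neither
zero nor invertible. Let $q'$ be its gcd with $q$, and let $q''$ be the largest
divisor of $q$ coprime to $q'$. Abandon the run, and start again with $q'$ and,
if it is not constant, with $q''$.

Each irreducible factor of $q$ divides exactly one of $q',q''$. Both have degree
less than $\deg q$, and $q'q''$ divides $q$. By induction, there are at most
$2\delta-1$ runs in all, where $\delta=\deg q_i$. A completed run modulo $q$
reduces, modulo any irreducible $p\mid q$, to a run over $R/(p)$ with the same
branches. Its output is therefore valid for all these $p$, whether or not $q$ is
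squarefree.

An operation modulo $q$ costs $\SO(\delta)$. Since $\omega>2$, the runs issued
from $q_i$ cost $h_i^\omega\,\SO(\delta^2)=\GO((h_i\delta)^\omega)$. By
(\ref{eq:size}), these costs add up to $\GO(n^\omega)$.

For each completed run, let $z_q$ be the largest divisor of $f_h$ coprime to
$q$. The $p$-primary component of $z_qg_a$ is a unit multiple of $\bar g_a$ if
$p\mid q$, and is zero otherwise. So the vectors $z_qg_a$, over all completed
runs, generate $U$. By (\ref{eq:size}) there are at most $n$ of them. Each is
written in the Frobenius basis in $\SO(n)$ operations, and one matrix product
brings them all back to the original basis.

\subsection{The complete algorithm}

\begin{algorithm}[htbp]
\caption{\texttt{MinimalKalmanForm}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $A\in K^{n\times n}$ and $B\in K^{n\times m}$
\ENSURE $T,H,X,Y,B_1$ as in theorem \ref{th:main}
\STATE compute a Kalman form of $A$ and $B$, as in \cite{PRV}, from a compressed
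Krylov matrix
\STATE compute the Frobenius forms of $A$ and of the lower diagonal block, then
$\Gamma$ and $\Gamma'$
\FORALL{$i$ with $q_i\neq1$}
\STATE run \texttt{LocalGenerators} modulo $q_i$ by dynamic evaluation
\ENDFOR
\STATE let $G$ be the matrix of the vectors $z_qg_a$
\STATE compute a Kalman form of $A$ and $[B|G]$, and the Frobenius form of its
lower diagonal block
\STATE let the columns of $D$ lift the Frobenius generators of this block to $E$
\STATE let $T$ be the compressed Krylov matrix of $[B|G|D]$
\STATE return $T$ and the blocks of $T^{-1}AT$ and $T^{-1}B$
\end{algorithmic}
\end{algorithm}

The lower diagonal block in step 7 of algorithm \ref{alg:main} is the action of
$A$ on $Q=E/(V+U)$. So $D$ has $\gamma(Q)=\rho$ columns, and property
\ref{pr:translate} shows that the output is correct. The algorithm computes
three compressed Krylov matrices, each of $\GO(n)$ vectors, and three Frobenius
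forms. All the other steps cost $\GO(n^\omega)$. This completes the proof of
theorem \ref{th:main}.

\end{document}
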